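\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Information in the Empirical Fourier Coefficients of Circular Data and the Estimation of Local Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that only the first $m$ empirical Fourier coefficients of $n$ observations on the circle are kept. We determine how well they distinguish two densities that are bounded above and below. The Hellinger distance between the two laws of the coefficients is equivalent, up to truncation at one and an explicit remainder, to the kernel distance with kernel $n^2\exp(K/n)$, where $K$ is the Dirichlet kernel of degree $m$. This holds for all $m\le n$, with no Gaussian approximation and no added noise. We then find what it costs to treat local features in the frequency domain. For $1\ll m\ll n$, the location of a jump from $f_-$ to $f_+$ is locally asymptotically normal with information $\pi^{-1}nm(f_+-f_-)\log(f_+/f_-)$. For piecewise $s$-smooth densities with separated discontinuities, edges, gaps and outlying atoms, the minimax MISE is of order $n^{-2s/(2s+1)}+(nm)^{-1/2}+m^{-\min(2s,s+1)}$. In particular the rate $n^{-4/5}$, for which $n^{1/5}$ coefficients suffice in the smooth case, needs $n^{3/5}$ of them.
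\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent observations from a distribution $P$ on $S^1=\mathbb{R}/2\pi\mathbb{Z}$, with empirical distribution $P_n$. Write
\begin{equation}
u_k(P)=\int e^{ikx}\,dP(x),\qquad \hat u_k=u_k(P_n)=\frac1n\sum_{j=1}^n e^{ikX_j}.
\end{equation}
Basu and Sengupta \cite{BS} estimate a smooth density by shrinking the $\hat u_k$, a method they call the Fourier spline. Their main interest, however, is in distributions with local features, namely discontinuities, edges, ends of the support and discrete outliers. For these they return to the raw observations. In their appendix they pose the problem of carrying out the whole procedure on the Fourier side.

Their Proposition 1 shows that $\hat u_1,\ldots,\hat u_n$ determine the sample, so nothing is lost if $n$ coefficients are kept. The substance of the problem is therefore quantitative. What can be learnt, by any method, from $\hat u_1,\ldots,\hat u_m$ when $m<n$? The same proposition shows why this is delicate. The law of these $m$ numbers depends on all the Fourier coefficients of $P$, and at $m=n$ it retains all the information about every one of them.

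Two lines of earlier work bear on the question.

\subsection{Inference from Empirical Moments}
Estimation from the empirical characteristic function was studied by Feuerverger and McDunnough \cite{FM}, and smooth density estimation from a growing number of moments by Barron and Sheu \cite{BaS}. In compressive learning the sample is replaced by such a vector of moments \cite{GBKT}. Photon counting lidar uses the coefficients $\hat u_k$ in this way \cite{STD}. The efficiency of these procedures is usually assessed through the Gaussian limit of the moments. That limit gives no lower bound for arbitrary procedures when $m$ may grow almost as fast as $n$.

For sums of real random variables, Johnson and Barron \cite{JB} and Johnson \cite{Jo} bound the correlation between a nonlinear function of one summand and a function of the sum. We borrow their use of the score to differentiate a conditional expectation. In our problem the summands lie on a curve in $\mathbb{R}^{2m}$, so they have no density, and we need the exact dependence on $m$.

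\subsection{Local Features from Fourier Data}
From the raw sample, a jump of a density can be located at rate $1/n$, with a non-Gaussian limit \cite[Chapter V]{IK}. From $m$ exact Fourier coefficients of a piecewise smooth function, the optimal accuracy was the subject of Eckhoff's conjecture, settled by Batenkov \cite{Ba} after work with Yomdin \cite{BY}. Engelberg and Tadmor \cite{ET} design edge detectors for coefficients with additive noise. Goldenshluger, Tsybakov and Zeevi \cite{GTZ} give minimax rates for a change point observed indirectly in white noise. In these last models the errors carry no information about the unknown function, whereas sampling errors do.

\subsection{Focus on the Exact Law of the Coefficients}
Let $\cL_P$ be the law of $(\hat u_1,\ldots,\hat u_m)$ under $P$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. With $K(x)=\sum_{|k|\le m}e^{ikx}$, put
\begin{equation}\label{eq:D}
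\cD^2=n^2\iint \exp\Big(\frac{K(x-y)}{n}\Big)\,d(Q-P)(x)\,d(Q-P)(y).
\end{equation}
Our results are as follows.
\begin{itemize}
\item For densities bounded above and below, $H^2(\cL_P,\cL_Q)$ has the order of $\min(1,\cD^2)$, up to a remainder that is smaller than every power of $1/n$ when $m\le n^{1-\epsilon}$ (Corollary \ref{cor:main}). The information thus forms a staircase. Frequencies inside the band $rm<|k|\le(r+1)m$ are seen with an effective sample size of order $n(m/n)^r$, which tapers to the next step at the upper end of the band.
\item For $1\ll m\ll n$, the location of a jump and the mass of an outlier are locally asymptotically normal at rate $(nm)^{-1/2}$, with explicit information (Theorem \ref{thm:lan}). The bound for a jump can be approached without knowing the smooth part of the density (Theorem \ref{thm:eff}).
\item With all four kinds of local feature allowed, we find the minimax order of the mean integrated squared error (MISE) for every $m$ and $n$, with no logarithmic gap. It is attained by a non-negative definite estimate (Theorem \ref{thm:minimax}).
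\end{itemize}
As far as we know, these are the first bounds of sharp order for the exact law $\cL_P$ when $m$ may be comparable to $n$.

Section 2 proves the Hellinger bounds. Section 3 treats single local features and Section 4 the overall density estimate. Examples, discussion and the conclusion follow in Sections 5, 6 and 7.

\section{Information in the First $m$ Coefficients}
Throughout, $\cT_m$ is the space of real trigonometric polynomials of degree at most $m$, and $\|p\|^2=\frac1{2\pi}\int_0^{2\pi}|p|^2$. For $p\in\cT_m$ we have $\|p'\|\le m\|p\|$, $\sup|p'|\le m\sup|p|$ and $\sup|p|\le\sqrt{2m+1}\,\|p\|$. The positive constants $c,C$ may change from line to line and never depend on $m$ or $n$. Observing the first $m$ coefficients is the same as observing
\[
T=\sum_{i=1}^n\phi(X_i),\qquad \phi(x)=(\sqrt2\cos kx,\sqrt2\sin kx)_{1\le k\le m}\in\mathbb{R}^{2m}.
\]

\subsection{The Weights}
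Let $N_j(k)$ be the $k$-th Fourier coefficient of $K^j$. It is the number of ways to write $k$ as an ordered sum of $j$ integers from $[-m,m]$. With $\Delta_k=u_k(Q)-u_k(P)$, equation (\ref{eq:D}) reads
\[
\cD^2=\sum_{k\ne0}\omega_k|\Delta_k|^2,\qquad \omega_k=\sum_{j\ge1}\frac{n^{2-j}N_j(k)}{j!}.
\]
We write $\cD_R^2$ for the part of this sum with $|k|\le Rm$.

Put $\Omega_j(k)=N_j(k)+(2m+1)^j/n$, so that $\Omega_{j+1}(k)=\sum_{|l|\le m}\Omega_j(k-l)$. For $m\le n$ and fixed $r\ge0$,
\begin{equation}\label{eq:omega}
\omega_k\asymp n^{1-r}\Omega_{r+1}(k)\asymp\max_{1\le j\le r+2}n^{2-j}N_j(k)\qquad\text{if } rm<|k|\le(r+1)m .
\end{equation}
Indeed, $N_j(k)=0$ for $j\le r$, and always $N_j(k)\le(2m+1)^{j-1}$. Moreover $N_{r+2}$ is symmetric and unimodal, so $N_{r+2}(k)\ge N_{r+2}((r+1)m)=\binom{m+r+1}{r+1}$. The first two facts also give $\omega_k\le C_rn(m/n)^r$ for all $|k|>rm$.

\subsection{Quadrature at Random Nodes}
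For the upper bound we show that the effect on $T$ of moving one observation can be reproduced by moving others. This needs a quadrature formula on $O(m)$ random nodes. Uniformly stable sampling needs about $m\log m$ random nodes (see \cite{BG}), so we use weights that grow near the gaps of the sample. The next proof follows the local use of Bernstein's inequality in \cite{Ko}. For the passage from sampling inequalities to quadrature, compare \cite{MNW}.

Let $M=1000m$ and $h=2\pi/M$. For $j\in\mathbb{Z}/M\mathbb{Z}$ let $I_j=[jh,(j+1)h]$, and let the \emph{window} $J_j$ be the middle half of $I_j$. Summing $\sup_{I_j}p^2\le h^{-1}\int_{I_j}p^2+2\int_{I_j}|pp'|$ gives
\begin{equation}\label{eq:sieve}
\sum_j\sup_{I_j}p^2\le 2M\|p\|^2\qquad(p\in\cT_{3m}).
\end{equation}
Call $O\subset\mathbb{Z}/M\mathbb{Z}$ \emph{admissible} if $|O|\ge M/2$. For such a set let $r_i\le M/2$ be the least $r\ge1$ for which $\{i,\ldots,i+2r-1\}$ contains at least $r$ elements of $O$. With $B=(8e)^2$ define
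\[
W_j=\sum_{i\,:\,j\in\{i,\ldots,i+2r_i-1\}}B^{r_i}\ \ge 1 .
\]

\begin{lemma}\label{lem:samp}
If $O$ is admissible and $y_j\in J_j$ for $j\in O$, then every $p\in\cT_{3m}$ satisfies $\|p\|^2\le M^{-1}\sum_{j\in O}W_jp(y_j)^2$.
\end{lemma}
\begin{proof}
Fix $i$, and let $r=r_i$ and $\tilde I_i=[ih,(i+2r)h]$. Interpolate $p$ by an algebraic polynomial of degree $r-1$ at $r$ of the nodes in $\tilde I_i$. These nodes are at least $h/2$ apart. Hence on $\tilde I_i$ the absolute values of the Lagrange polynomials sum to at most
\[
\sum_{l=1}^r\frac{(4r)^{r-1}}{(l-1)!\,(r-l)!}=\frac{(8r)^{r-1}}{(r-1)!}\le\frac{(8e)^r}{8}.
\]
The remainder is at most $\sup_{\tilde I_i}|p^{(r)}|$ times $(2rh)^r/r!\le(2eh)^r$. Thus
\[
\sup_{I_i}p^2\le\frac{B^r}{32}\sum_{y_j\in\tilde I_i}p(y_j)^2+2(2eh)^{2r}\sup_{\tilde I_i}|p^{(r)}|^2 .
\]
Now average over $i$. A cell lies in at most $2r$ of the intervals $\tilde I_i$ with $r_i=r$, so (\ref{eq:sieve}) gives
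\[
\|p\|^2\le\frac1{32M}\sum_{j\in O}W_jp(y_j)^2+\|p\|^2\sum_{r\ge1}8r(6emh)^{2r}.
\]
Since $6emh<0.11$, the last sum is less than $1/2$. \done
\end{proof}

\begin{lemma}\label{lem:quad}
For admissible $O$ there are smooth functions $w_j$, $j\in O$, of the nodes $(y_i)\in\prod_{i\in O}J_i$ such that $\sum_jw_jp(y_j)=\frac1{2\pi}\int p$ for all $p\in\cT_{2m}$, and
\[
|w_j|\le CW_j/m,\qquad \sum_{i,j\in O}(\partial_iw_j)^2\le C\sum_jW_j^4 .
\]
The construction commutes with rotation by $h$.
\end{lemma}
\begin{proof}
Let $\Phi(x)$ be the vector of the real orthonormal trigonometric basis $\varphi_l$ of $\cT_{3m}$, and write $\Phi_j=\Phi(y_j)$ and $\Phi_j'=\Phi'(y_j)$. Then $|\Phi|^2\le Cm$ and $|\Phi'|^2\le Cm^3$. Let $\Pi$ be the coordinate projection that corresponds to $\cT_m$. By Lemma \ref{lem:samp}, the matrix $G=M^{-1}\sum_{j\in O}W_j\Phi_j\Phi_j^\top$ satisfies $G\succeq I$. Put
\[
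w_j=\frac{W_j}{M(2m+1)}\,\Phi_j^\top G^{-1}\Pi\Phi_j .
\]
The bound on $|w_j|$ is immediate. If $p\in\cT_{2m}$ and $\varphi_l\in\cT_m$, then $p\varphi_l=v_l^\top\Phi$ for some vector $v_l$. Let $e_l$ be the coordinate vectors. Summing over the $\varphi_l$ in $\cT_m$, whose squares add up to $2m+1$, we get
\[
\sum_jw_jp(y_j)=\frac{\sum_lv_l^\top GG^{-1}e_l}{2m+1}=\frac1{2m+1}\sum_l\frac1{2\pi}\int p\varphi_l^2=\frac1{2\pi}\int p .
\]

The two explicit factors $\Phi_j$ contribute at most $CW_j$ to $\partial_jw_j$. For the dependence through $G$, use $\partial_iG^{-1}=-M^{-1}W_iG^{-1}(\Phi_i'\Phi_i^\top+\Phi_i\Phi_i'^\top)G^{-1}$. This contributes at most $CW_iW_jc_{ij}$ to $\partial_iw_j$, where
\[
c_{ij}=m^{-1}\big(|\Phi_i^\top G^{-1}\Pi\Phi_j|+|\Phi_j^\top G^{-1}\Phi_i|\big).
\]
By (\ref{eq:sieve}), all row and column sums of $(c_{ij}^2)$ are at most $C$. The inequality $2W_i^2W_j^2\le W_i^4+W_j^4$ gives the derivative bound. Finally, a rotation acts on $\Phi$ by an orthogonal matrix that commutes with $\Pi$. \done
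\end{proof}

\subsection{Using Part of the Sample as Noise}
We split off a smooth component of the distribution and integrate by parts in it, as in \cite{BC}. Let $\rho_j$ be the probability density on $J_j$ proportional to $\exp\{-\tan^2(2\pi(y-\bar y_j)/h)\}$, where $\bar y_j$ is the centre of $J_j$. This is the bump function of \cite{BS}. The mixture $\bar\rho=M^{-1}\sum_j\rho_j$ is bounded by an absolute constant.

Define $\varepsilon$ by $4\varepsilon=(2B)^{-4}$. A \emph{block} consists of $M_1=\lceil M\log(1/\varepsilon)\rceil$ independent draws from $\bar\rho$. Let $O$ be the set of windows that it occupies, and call the block admissible if $O$ is. Any $r$ given windows are all empty with probability at most $\varepsilon^r$. So a block is inadmissible with probability at most $(4\varepsilon)^{M/2}\le e^{-M}$.

\begin{lemma}\label{lem:score}
Take a block conditioned to be admissible, and let $Z$ be the sum of $\phi$ over its points. There is a function $\sigma$ of the block, with values in $\mathbb{R}^{2m}$, such that $\E\sigma=0$, $\E\sigma\sigma^\top\preceq CmI$, and
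\begin{equation}\label{eq:ibp}
\E[\nabla F(Z)]\cdot\phi'(x)=\E[F(Z)\sigma]\cdot\phi(x)
\end{equation}
for all $x$ and all $F\in C^1_b(\mathbb{R}^{2m})$.
\end{lemma}
\begin{proof}
If $r_i=r\ge2$, at least $r$ of the $2r-2$ windows starting at $i$ are empty. Given admissibility, this has probability at most $2(4\varepsilon)^r$. Minkowski's inequality gives
\[
(\E W_j^4)^{1/4}\le2B+C\sum_{r\ge2}rB^r(4\varepsilon)^{r/4}\le C .
\]
Let $Y_j$ be the first draw in the window $j\in O$. Evaluate the weights of Lemma \ref{lem:quad} at these nodes, and put $w_j=0$ for $j\notin O$. By rotational symmetry $\E\sum_i(\partial_iw_j)^2$ does not depend on $j$, so it is at most $C$ for every $j$.

Now condition on the window of each draw and on the positions of all draws other than the $Y_j$. The $Y_j$ are then independent with densities $\rho_j=e^{-U_j}$, and $\E|U_j''(Y_j)|\le Cm^2$. For a smooth vector field $V$ let $\delta V=\sum_j(U_j'V_j-\partial_jV_j)$. Integration by parts produces no boundary terms. It gives $\E[V\cdot\nabla\psi]=\E[\psi\,\delta V]$, and the choice $\psi=\delta V$ gives
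\begin{equation}\label{eq:div}
\E(\delta V)^2=\E\sum_jU_j''V_j^2+\E\sum_{i,j}\partial_iV_j\,\partial_jV_i .
\end{equation}

For $v\in\mathbb{R}^{2m}$ take $q=v\cdot\phi$ and $V_j=w_jq(Y_j)$, and define $\sigma$ by $\sigma\cdot v=\delta V$. Then $\E\sigma=0$. The derivative of $Z$ along $V$ is $\sum_jw_jq(Y_j)\phi'(Y_j)=\frac1{2\pi}\int q\phi'$. For $v=\phi(x)$ this equals $\phi'(x)$, which proves (\ref{eq:ibp}). Bound the last sum in (\ref{eq:div}) by $\sum_{i,j}(\partial_iV_j)^2$ and remove the conditioning. By (\ref{eq:sieve}),
\[
\E(\sigma\cdot v)^2\le C\sum_j\Big(\sup_{I_j}q^2+m^{-2}\sup_{I_j}q'^2\Big)\le Cm|v|^2 .
\]
\done
\end{proof}

\subsection{The Upper Bound}
In the next theorem $P$ and $Q$ may have atoms or unbounded densities.

\begin{theorem}\label{thm:upper}
Let $a>0$ and let $R\ge1$ be an integer. There are constants $c,C$, depending only on $a$ and $R$, such that for $1\le m\le cn$ and all probability measures $P,Q\ge a\,dx$,
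\[
H^2(\cL_P,\cL_Q)\le C\Big\{\cD_R^2+n\Big(\frac mn\Big)^R\sum_{|k|>Rm}\frac{m^2}{k^2}|\Delta_k|^2+e^{-cn}H^2(P,Q)\Big\}.
\]
\end{theorem}
\begin{proof}
\textit{Step 1: the common noise.} Choose $\alpha\in(0,1/2]$, depending only on $a$, with $\alpha\bar\rho\le a/2$. Write $P=\alpha\bar\rho\,dx+(1-\alpha)P'$, and define $Q'$ in the same way. Then $P',Q'\ge\frac a2dx$. The part removed is at most half of each measure, so $H^2(P',Q')\le4H^2(P,Q)$.

Generate the sample from this mixture. When there are enough draws from $\bar\rho$, arrange the first of them in $R$ groups of $\ell=\lfloor\alpha n/(2RM_1)\rfloor$ blocks each. If $m\le cn$ then $\ell\asymp n/m$. Reveal the number $n'$ of draws that do not come from $\bar\rho$, and reveal which blocks are admissible. This information has the same law under $P$ and $Q$. Hence $H^2(\cL_P,\cL_Q)$ is at most the mean of the squared distance between the conditional laws.

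Call the information good if $n/4\le n'\le(1-\alpha/2)n$ and at least half of the blocks of each group are admissible. It fails to be good with probability at most $2e^{-cn}+R2^\ell e^{-M\ell/2}\le Ce^{-cn}$. In that case the conditional squared distance is at most $nH^2(P',Q')$. This accounts for the last term of the theorem.

Condition from now on on good information. Then
\[
T=\sum_{i=1}^{n'}\phi(X_i')+Z,\qquad Z=Z_1+\cdots+Z_R ,
\]
with independent terms, where the $X_i'$ have law $P'$ or $Q'$. Here $Z_r$ is the sum over group $r$, and unused draws from $\bar\rho$ are added to $Z_1$. Let $\sigma_r$ be the average of the vectors of Lemma \ref{lem:score} over the admissible blocks of group $r$. Then $(Z_r,\sigma_r)$ satisfies (\ref{eq:ibp}), and
\begin{equation}\label{eq:cov}
\E\sigma_r\sigma_r^\top\preceq C(m^2/n)I .
\end{equation}

\textit{Step 2: the influence of one observation.} Fix $0<t<1$ and let the $X_i'$ have law $P_t=(1-t)P'+tQ'$. Take $F\in C_b^1$ with $\E F(T)^2\le1$. For $0\le r\le R$ define the tensor-valued functions
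\[
g^{(r)}(x)=\E[F(T)\,\sigma_1\otimes\cdots\otimes\sigma_r\mid X_1'=x],\qquad g=g^{(0)} .
\]
They are continuously differentiable. Let $g^{(r)}_k$ be the coefficient of $e^{ikx}$ in $g^{(r)}$, and let $|\cdot|$ be the Euclidean norm on tensors.

Put $F_x(Z)=\E[F(T)\mid X_1'=x,Z]-\E[F(T)\mid Z]$. Given $Z$, the variables $F_{X_i'}(Z)$ are projections of $F(T)$ on $n'$ mutually orthogonal spaces. Hence $n'\int\E F_x(Z)^2\,dP_t(x)\le1$. The function $g^{(r)}$ differs by a constant from $\E[F_x(Z)\,\sigma_1\otimes\cdots\otimes\sigma_r]$. By (\ref{eq:cov}) and the independence of the $\sigma_r$, the squared norm of this tensor is at most $C(m^2/n)^r\,\E F_x(Z)^2$. Since $P_t\ge\frac a2dx$, we obtain
\begin{equation}\label{eq:size}
\sum_{k\ne0}|g_k^{(r)}|^2\le\frac Cn\Big(\frac{m^2}n\Big)^r\qquad(0\le r\le R).
\end{equation}

\textit{Step 3: a recursion in frequency.} For $r<R$, identity (\ref{eq:ibp}) for group $r+1$ gives
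\[
\frac{d}{dx}g^{(r)}(x)=g^{(r+1)}(x)\,\phi(x),
\]
where the last index is contracted. Now $\phi(x)=\sum_{0<|l|\le m}e^{ilx}v_l$ for an orthonormal basis $(v_l)$ of $\mathbb{C}^{2m}$. Thus $ik\,g^{(r)}_k=\sum_lg^{(r+1)}_{k-l}v_l$.

Let $\Omega$ be any positive weight and let $\Omega^+(k)=\sum_{|l|\le m}\Omega(k-l)$. By the Cauchy--Schwarz inequality, $k^2|g_k^{(r)}|^2\le\Omega^+(k)\sum_l|g^{(r+1)}_{k-l}v_l|^2/\Omega(k-l)$. Summing over $k$ gives, for every $j\ge0$,
\begin{equation}\label{eq:rec}
\sum_{|k|>(j+1)m}\frac{k^2|g_k^{(r)}|^2}{\Omega^+(k)}\le\sum_{|k|>jm}\frac{|g_k^{(r+1)}|^2}{\Omega(k)} .
\end{equation}
Start from (\ref{eq:size}) with $r=R$ and apply (\ref{eq:rec}) $R$ times with constant weights. Using $k^2\ge m^2$ at every stage but the last, we find
\begin{equation}\label{eq:tail}
\sum_{|k|>Rm}k^2|g_k|^2\le C\,\frac{m^2}n\Big(\frac mn\Big)^R .
\end{equation}

Next fix $0\le r<R$. We have $\Omega_1(k)\ge1$ for $|k|\le m$ and $\Omega_1(k)=(2m+1)/n$ for $|k|>m$. Use (\ref{eq:size}) on the first range. On the second use (\ref{eq:rec}) with $\Omega=1$ and $j=0$, followed by (\ref{eq:size}). This gives
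\[
\sum_{k\ne0}\frac{|g^{(r)}_k|^2}{\Omega_1(k)}\le\frac Cn\Big(\frac{m^2}n\Big)^r .
\]
Apply (\ref{eq:rec}) with $\Omega=\Omega_1,\ldots,\Omega_r$ in turn. Each application gains a factor $m^{-2}$, so
\begin{equation}\label{eq:band}
\sum_{|k|>rm}\frac{|g_k|^2}{\Omega_{r+1}(k)}\le Cn^{-r-1}.
\end{equation}
Let $\omega_k^*=\omega_k$ for $|k|\le Rm$, and $\omega_k^*=n(m/n)^Rm^2/k^2$ otherwise. By (\ref{eq:omega}), (\ref{eq:tail}) and (\ref{eq:band}), $\sum_{k\ne0}|g_k|^2/\omega_k^*\le C/n^2$.

\textit{Step 4: integration in $t$.} Let $\cD_*^2=\sum_{k\ne0}\omega_k^*|\Delta_k|^2$. The Fourier series of $g$ converges absolutely. Hence, with $F$ held fixed,
\[
\Big|\frac d{dt}\E F(T)\Big|=n'\Big|\int g\,d(Q'-P')\Big|\le2n\sum_{k\ne0}|g_k||\Delta_k|\le C\cD_* .
\]
The conditional law of $T$ is a mixture of $n'+1$ fixed laws with binomial$(n',t)$ weights. Its density $p_t$ with respect to their sum is a polynomial in $t$, and $\dot p_t/p_t$ is bounded for each $t\in(0,1)$. Since $C_b^1$ is dense in $L^2$ of this law, the last display gives $\int\dot p_t^2/p_t\le C\cD_*^2$. The conditional Hellinger distance is at most $\frac12\int_0^1(\int\dot p_t^2/p_t)^{1/2}dt\le C\cD_*$. \done
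\end{proof}

\subsubsection{Remark :} The case $R=1$ is enough for most applications. It reads
\begin{equation}\label{eq:R1}
H^2(\cL_P,\cL_Q)\le C\Big\{n\sum_{|k|\le m}|\Delta_k|^2+m\sum_{|k|>m}\frac{m^2}{k^2}|\Delta_k|^2+e^{-cn}H^2(P,Q)\Big\}.
\end{equation}
However large $n$ is, the coefficients are worth only $O(m)$ observations at the frequencies that were not recorded.

\subsection{The Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Let $P$ and $Q$ have densities bounded by $b$, and let $1\le m\le n$. Then $H^2(\cL_P,\cL_Q)\ge c\min(1,\cD_R^2)$, where $c$ depends only on $b$ and $R$.
\end{theorem}
\begin{proof}
Write $H=H(\cL_P,\cL_Q)$. We may assume that $H\le1/2$. Let a function $F$ of $T$ have variance at most $v^2$ under both laws. The Cauchy--Schwarz inequality gives $|\E_QF-\E_PF|\le H(2v+|\E_QF-\E_PF|)$, and so
\begin{equation}\label{eq:mean}
|\E_QF-\E_PF|\le4vH .
\end{equation}

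For a real, possibly random, trigonometric polynomial $U$, write $U=\cO(\beta)$ if
\[
\E[U(x)U(y)]\preceq C\beta^2\big(1+K(x-y)/n\big)^N
\]
as positive semidefinite kernels, with $C$ and $N$ depending only on $b$ and $R$. The right side increases with $N$. The property is preserved by sums of boundedly many terms and by taking expectations. By the Schur product theorem, if $U=\cO(\beta)$ and $U'=\cO(\beta')$ are independent, then $UU'=\cO(\beta\beta')$.

Let $X$ have law $P$ or $Q$, and let $1\le j\le R+1$. Then
\begin{equation}\label{eq:basic}
\big(K(\cdot-X)/n\big)^j=\cO(n^{-1/2}).
\end{equation}
Indeed, its second moment kernel is dominated by the kernel with Fourier coefficients $2\pi b\,n^{-2j}N_j(k)^2$. These are at most $Cn^{-1}n^{-j}N_j(k)$, because $N_j(k)\le(3n)^{j-1}$.

We now use formal power series in $z$, up to order $R+1$, whose coefficients are functions of $x$. A subscript $j$ denotes the coefficient of $z^j$. Put
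\[
\mathsf M^P=\int e^{zK(x-y)/n}dP(y),\qquad
\psi^i=\frac{e^{zK(x-X_i)/n}}{\mathsf M^P}-1,\qquad
\mathsf A^P=\prod_{i=1}^n(1+\psi^i),
\]
and define $\mathsf M^Q$ and $\mathsf A^Q$ similarly. The series $\mathsf A^P$ depends on the sample only through $\sum_iK(x-X_i)$, so it is a function of $T$.

By (\ref{eq:basic}), the coefficients of $\mathsf M^P$ and of $1/\mathsf M^P$ are $\cO(1)$. Under $P$, each $\psi^i$ has mean zero, no constant term, and coefficients $\cO(n^{-1/2})$. The expansion $\mathsf A^P=\sum_S\prod_{i\in S}\psi^i$ over subsets of the sample is therefore orthogonal. Only sets with $|S|\le j$ contribute to $\mathsf A_j^P$. There are at most $n^r$ sets of size $r$, and each contributes $\cO(n^{-r/2})$. Hence for $j\ge1$, under $P$, the coefficient $\mathsf A^P_j$ has mean zero and is $\cO(1)$. The same holds for $\mathsf A_j^Q$ under $Q$.

Let $\mathsf B=(\mathsf M^Q/\mathsf M^P)^n$, so that $\mathsf A^P=\mathsf B\mathsf A^Q$ and $\mathsf B_0=1$. We claim that $\mathsf B_j=\cO(H)$ for $1\le j\le R+1$. Suppose this holds for smaller positive indices. Under $Q$,
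\[
\mathsf A_j^P-\mathsf B_j=\sum_{0\le i<j}\mathsf B_i\mathsf A^Q_{j-i}
\]
then has mean zero and is $\cO(1)$. Applying (\ref{eq:mean}) to $F=\int\varphi\,\mathsf A_j^P\,dx$ for every real test function $\varphi$ proves the claim.

Finally, $\mathsf M^Q-\mathsf M^P=\mathsf M^P\sum_{l\ge1}\binom{1/n}{l}(\mathsf B-1)^l$ and $|\binom{1/n}l|\le1/n$. Thus $\mathsf M^Q_j-\mathsf M^P_j=\cO(H/n)$. The Fourier coefficients of this function have modulus $n^{-j}N_j(k)|\Delta_k|/j!$. Those of $(1+K/n)^N$ are at most $C\omega_k/n^2$ for $k\ne0$. It follows that
\[
\sum_{k\ne0}\frac{(n^{2-j}N_j(k))^2}{\omega_k}|\Delta_k|^2\le CH^2\qquad(1\le j\le R+1).
\]
Sum over $j$ and use (\ref{eq:omega}). \done
\end{proof}

\begin{corollary}\label{cor:main}
Let $P,Q$ have densities $f,g$ with values in $[a,b]$, where $a>0$. For every $R\ge1$ and all $1\le m\le n$,
\[
c\min(1,\cD_R^2)\le H^2(\cL_P,\cL_Q)\le C\min(1,\cD_R^2)+Cn(m/n)^R\|f-g\|^2 ,
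\]
and $0\le\cD^2-\cD_R^2\le Cn(m/n)^R\|f-g\|^2$. The constants depend only on $a$, $b$ and $R$.
\end{corollary}
\begin{proof}
For $m\le cn$ the upper bound follows from Theorem \ref{thm:upper}, because $H^2(P,Q)\le C\|f-g\|^2$, $e^{-cn}\le Cn^{1-R}$ and $H^2\le2$. For $m>cn$ it follows from $H^2(\cL_P,\cL_Q)\le nH^2(P,Q)$. The rest is Theorem \ref{thm:lower} and Section 2.1. \done
\end{proof}

\section{Detection of Local Features}
We first fix the model. Let $s>0$, $d=\lceil s\rceil-1$, $L\ge1$ and $0<\eta\le1$. A member of the class $\mathcal M$ is a measure $Q$ together with a set $\Sigma(Q)$ of \emph{singular points}, at least $\eta$ apart. Each singular point is either a \emph{breakpoint} or an \emph{outlier}. The measure consists of a density $f_Q\ge0$ and an atom of mass at most $1$ at each outlier. On every arc free of breakpoints we require
\[
|f_Q^{(j)}|\le L\quad(0\le j\le d),\qquad |f_Q^{(d)}(x)-f_Q^{(d)}(y)|\le L|x-y|^{s-d}.
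\]
Let $\mathcal P$ be the set of probability measures in $\mathcal M$. Breakpoints cover discontinuities, edges and ends of the support. Jumps and atoms may be arbitrarily small. In integrals over $\mathbb{R}$, measures on $S^1$ are extended periodically.

\subsection{An Extremal Problem at a Jump}
For $f_-,f_+>0$ let $f_*(y)$ equal $f_-$ for $y<0$ and $f_+$ for $y>0$. Let
\[
\Lambda=\frac{f_+-f_-}{\log f_+-\log f_-}
\]
be their logarithmic mean, with $\Lambda=f_+$ if they are equal. Let $PW$ be the space of real functions in $L^2(\mathbb{R})$ with spectrum in $[-1,1]$. The next lemma is the known asymptotic formula for the Christoffel function at a jump \cite{FMS,NT,Da}. We include a short proof because we need both forms.

\begin{lemma}\label{lem:chr}
We have $\min\{\int\kappa^2f_*:\kappa\in PW,\ \kappa(0)=1\}=\pi\Lambda$. If $0<a\le f\le b$ and $f$ has one-sided limits $f_\pm$ at $\theta$, then
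\[
m\cdot\min\Big\{\int_0^{2\pi}p^2f:\ p\in\cT_m,\ p(\theta)=1\Big\}\longrightarrow\pi\Lambda .
\]
\end{lemma}
\begin{proof}
If $f_+=f_-$ the first minimiser is $\sin y/y$. Otherwise let $2\pi\beta=\log(f_+/f_-)$ and $\Psi(z)=((z-1)/(z+1))^{i\beta}$. This function is bounded and analytic off $[-1,1]$, and $\Psi(z)=1-2i\beta/z+O(z^{-2})$. Its boundary values from above and below satisfy $f_+\Psi_+=f_-\Psi_-$ on $(-1,1)$.

With the convention $\hat\kappa(\xi)=\int\kappa(y)e^{i\xi y}dy$, define $\kappa_0$ by $\hat\kappa_0=(\Psi_+-1)-(\Psi_--1)$. This vanishes off $[-1,1]$. The two terms lie in the Hardy spaces of the upper and lower half-planes, so they are the transforms of the parts of $\kappa_0$ on $y>0$ and $y<0$. The transform of $f_*\kappa_0$ therefore equals $f_--f_+$ on $(-1,1)$. Thus $\kappa_0/(f_--f_+)$ is the reproducing kernel at $0$ for the weight $f_*$. A contour integral gives $\kappa_0(0)=-2\beta$, so this kernel takes the value $1/(\pi\Lambda)$ at $0$. This proves the first claim.

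For the second, periodise $\kappa(m(x-\theta))$, where $\kappa\in PW$ is a nearly optimal Schwartz function. This shows that the upper limit is at most $\pi\Lambda$. The minimisers $p_m$ then have $\|p_m\|^2\le C/m$, so $|p_m(\theta+z/m)|\le Ce^{|\mathrm{Im}\,z|}$. Along a subsequence realising the lower limit, these functions converge locally uniformly to some $\kappa$ with $\kappa(0)=1$. By Fatou's lemma $\int\kappa^2f_*$ is at most the lower limit, and $\kappa\in PW$ by the Paley--Wiener theorem. \done
\end{proof}

\subsection{Discontinuity and Outlier Detection}
Let $P$ have a density $f$ with $0<a\le f\le b$. Near $\theta$, let $f$ agree with a continuous function $f_1$ on the left and with a continuous function $f_2$ on the right. Put $f_-=f_1(\theta)$, $f_+=f_2(\theta)$ and $\delta=t/\sqrt{nm}$. We consider two families $P^{(t)}$.
\begin{description}
\item[Discontinuity :] The switch from $f_1$ to $f_2$ is moved to $\theta+\delta$ and the density is renormalised. Here $t\in\mathbb{R}$, and we put $\gamma=f_--f_+\ne0$.
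\item[Outlier :] $P^{(t)}$ is $(1-\delta)P$ plus an atom of mass $\delta$ at $\theta$. Here $t\ge0$, and we put $\gamma=1$.
\end{description}

\begin{theorem}\label{thm:lan}
Let $m\to\infty$ and $m/n\to0$, and put $\cJ=\gamma^2/(\pi\Lambda)$. In both cases there are functions $S_n$ of $T$ such that, under $P$, $S_n\Rightarrow N(0,\cJ)$ and, for each $t$,
\[
\log\frac{d\cL_{P^{(t)}}}{d\cL_P}=tS_n-\frac{t^2}2\cJ+o_P(1).
\]
In particular $\cJ=\pi^{-1}(f_+-f_-)\log(f_+/f_-)$ for a discontinuity, and $\cJ=1/(\pi f(\theta))$ for an outlier at a point of continuity.
\end{theorem}
\begin{proof}
The measure $\nu=P^{(t)}-P$ has total variation $O(|\delta|)$, and $m\delta\to0$. The bounds on $\sup|p|$ and $\sup|p'|$ give, uniformly in $p\in\cT_m$,
\begin{equation}\label{eq:nu}
\int p\,d\nu=\gamma\delta\,p(\theta)+o(n^{-1/2})\|p\| .
\end{equation}
Let $\zeta,q\in\cT_m$ represent the functionals $p(\theta)$ and $\int p\,d\nu$ in the inner product of $L^2(P)$. Then $\int\zeta\,dP=1$ and $\int q\,dP=0$. By Lemma \ref{lem:chr}, $\int\zeta^2dP\sim m/(\pi\Lambda)$. By (\ref{eq:nu}), $\|q-\gamma\delta\zeta\|=o(n^{-1/2})$. Hence $n\int q^2dP\to t^2\cJ$, $\sup|q|=O(\sqrt{m/n})$ and $\sup|\zeta|=O(m)$.

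For large $n$, $dQ=(1+q)\,dP$ is a probability measure with the same first $m$ coefficients as $P^{(t)}$, and both dominate $\frac a2dx$. By (\ref{eq:R1}),
\[
H^2(\cL_{P^{(t)}},\cL_Q)\le C\big(m^2\delta^2+m\|qf\|^2+e^{-cn}\big)=O(m/n)\to0 .
\]
So it suffices to treat $Q$. Put $S_n=\gamma(nm)^{-1/2}\sum_i(\zeta(X_i)-1)$, which is a function of $T$. Its terms are uniformly $o(1)$, so $S_n\Rightarrow N(0,\cJ)$ by Lindeberg's theorem. Expanding the logarithm shows that
\[
\prod_i(1+q(X_i))-\exp(tS_n-t^2\cJ/2)\to0
\]
in probability. Both terms have bounded second moments, so the convergence holds in $L^1$. Now take the conditional expectation given $T$. \done
\end{proof}

\subsubsection{Remarks :} By the convolution theorem \cite[Chapter II]{IK}, any regular estimate $\hat\theta$ of the jump from the first $m$ coefficients has a limit law for $\sqrt{nm}(\hat\theta-\theta)$ with variance at least $1/\cJ$. By the Neyman--Pearson lemma, the best level $\alpha$ test for the outlier has limiting power $\Pr\{N(0,1)>z_\alpha-t\sqrt{\cJ}\}$, where $z_\alpha$ is the upper normal quantile. The test that rejects for large $S_n$ attains it. Thus an atom that is expected to receive $o(\sqrt{n/m})$ observations cannot be detected, although a single tie would reveal it in the raw data.

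\subsection{An Efficient Estimate of a Discontinuity}
We use the zero-crossing idea of \cite{GTZ}. Call a Schwartz function $\kappa\in PW$ a \emph{probe} if
\[
\kappa(0)=1,\qquad\int_{-\infty}^0y^j\kappa(y)\,dy=\int_0^\infty y^j\kappa(y)\,dy=0\quad(0\le j\le d).
\]
For $\lambda\le m$, the function $D_\lambda(t)=\int_{\mathbb{R}}\lambda\kappa(\lambda(x-t))\,dP_n(x)$ is determined by $T$. Suppose that the jump of interest lies in a known closed arc of length $\eta/2$.
\begin{description}
\item[Step 1 :] With $\lambda=\log^2n$, start from a maximiser of $|D_\lambda'|$ on the arc.
\item[Step 2 :] Run through the scales $\lambda=2^{-j}m\ge\log n$, $j\ge0$, in increasing order. At each scale move to a nearest zero of $D_\lambda$. Call the final point $\hat\theta$.
\end{description}

\begin{theorem}\label{thm:eff}
Let $m/n\to0$ and $m^{2s+1}/n\to\infty$. Let $P\in\mathcal P$, which may depend on $n$, have a breakpoint $\theta$ in the given arc. Suppose that its one-sided limits there converge to distinct positive numbers $f_\pm$. Then
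\[
\sqrt{nm}\,(\hat\theta-\theta)\Rightarrow N\Big(0,\ (f_+-f_-)^{-2}\int\kappa^2f_*\Big).
\]
The infimum of this variance over all probes is $1/\cJ$.
\end{theorem}
\begin{proof}
Let $\gamma=f_--f_+$ and $\tilde D_\lambda(y)=D_\lambda(\theta+y/\lambda)$. The vanishing moments give $\E\tilde D_\lambda(0)=O(\lambda^{-s})$. Near $\theta$, the density minus its jump is H\"older continuous, and $\int\kappa'=0$. Hence, as $\lambda,n\to\infty$,
\[
\E\tilde D_\lambda'(y)=-\gamma\kappa(-y)+o(1)\qquad\text{uniformly in }|y|\le\lambda\eta/2 .
\]
The other singular points are negligible here because $\kappa$ decays rapidly. In the same range, $\tilde D_\lambda$ and its first two derivatives have variance at most $C\lambda/n$.

With probability tending to one, $|\hat u_k-u_k(P)|\le n^{-1/3}$ for all $k\le\log^2n$. In Step 1 the random error is then uniformly $o(1)$, so the starting point is within $O_P(\log^{-2}n)$ of $\theta$.

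Choose $\epsilon\le1/4$ with $\kappa\ge1/2$ on $[-4\epsilon,4\epsilon]$. The Sobolev inequality gives $\E\sup_{|y|\le1}|\tilde D_\lambda'-\E\tilde D_\lambda'|^2\le C\lambda/n$. The sum of $\lambda/n$ over all scales is at most $2m/n$. So with probability tending to one, at all scales at once,
\[
|\tilde D_\lambda'|\ge|\gamma|/4\ \text{ on }[-4\epsilon,4\epsilon],\qquad|\tilde D_\lambda(0)|\le\epsilon|\gamma|/8 .
\]
Then $\tilde D_\lambda$ has exactly one zero $y_\lambda$ in this interval, and $|y_\lambda|\le\epsilon/2$. A point within $\epsilon/\lambda$ of $\theta$ is moved to this zero, which is within $\epsilon/(2\lambda)$ of $\theta$. By induction $\hat\theta=\theta+y_m/m$.

By the mean value theorem, $y_m=\tilde D_m(0)/(\gamma+o_P(1))$. Lindeberg's theorem gives $\sqrt{n/m}\,\tilde D_m(0)\Rightarrow N(0,\int\kappa^2f_*)$, the mean being $O(\sqrt{n/m}\,m^{-s})=o(1)$. This proves the limit law.

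For the last claim it suffices, by Lemma \ref{lem:chr}, to show that the Schwartz functions with vanishing one-sided moments are dense in $PW$. Schwartz functions are dense. Imposing finitely many linear conditions preserves this unless some nontrivial combination of the conditions is bounded in the $L^2$ norm. Such a combination has the form $\kappa\mapsto\int\kappa p$, where $p\neq0$ is a polynomial on each half-line. Let $p_l$ be its part of top degree $l$. Choose a Schwartz function $\kappa_1\in PW$ with $\int\kappa_1p_l\ne0$, for instance a far translate of one with integral $1$. As $r\to\infty$, the combination takes values of order $r^{l+1}$ at $\kappa_1(\cdot/r)$, whose norm is of order $r^{1/2}$. So it is unbounded. \done
\end{proof}

\subsubsection{Remark :} Since $P$ may vary with $n$, the estimate is regular. A nearly optimal probe depends only on $s$ and the ratio $f_+/f_-$.

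\section{Overall Density Estimates}
We now estimate the whole density $f_P$, for $P\in\mathcal P$ with unknown singular points. Let
\[
\mathcal R(n,m)=\inf_{\hat f}\sup_{P\in\mathcal P}\E_P\|\hat f-f_P\|^2,
\]
where the infimum is over all functions of $\hat u_1,\ldots,\hat u_m$.

\subsection{The Minimization Problem}
Fix an even real Schwartz function $v$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. Put $A=s+2$. For a signed measure $\nu$ on $S^1$ define
\[
V_\lambda\nu(x)=\int_{\mathbb{R}}\lambda v(\lambda(x-y))\,d\nu(y),\qquad
|\nu|_{\lambda,t}=\int_{\mathbb{R}}\frac{|V_\lambda\nu(t+y/\lambda)|}{(1+|y|)^A}\,dy .
\]
These depend only on the coefficients of $\nu$ with $|k|\le2\lambda$. Clearly
\begin{equation}\label{eq:shift}
|\nu|_{\lambda,t'}\le(1+\lambda|t-t'|)^A|\nu|_{\lambda,t},\qquad\int_0^{2\pi}|\nu|_{\lambda,t}^2\,dt\le C\|V_\lambda\nu\|^2 .
\end{equation}
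If $\kappa\in PW$ and $|\kappa(y)|\le C(1+|y|)^{-A}$, then $\kappa*v=\kappa$, and therefore
\begin{equation}\label{eq:test}
\Big|\int_{\mathbb{R}}\lambda\kappa(\lambda(x-t))\,d\nu(x)\Big|\le C|\nu|_{\lambda,t}.
\end{equation}

Let $\mathcal S$ be the set of scales $2^{-j}m$, $j\ge1$, that are at least $\min(m/2,n^{1/(2s+1)})$. Let $\mu$ be the smallest of them. For $Q\in\mathcal M$ put
\[
\Gamma(Q)=\|V_\mu(Q-P_n)\|^2+\sum_{\tau\in\Sigma(Q)}\Big\{\sum_{\lambda\in\mathcal S}\frac{|Q-P_n|_{\lambda,\tau}^2}{\lambda}+\frac{|Q-P_n|_{m/2,\tau}}m\Big\}.
\]
The first term fits the smooth part at low frequencies. The others use the high frequencies, but only at the candidate's own singular points. This is what avoids logarithmic losses.

Our estimate is any $\hat Q\in\mathcal M$ with $\Gamma(\hat Q)\le\inf\Gamma+1/n$. The criterion is continuous in finitely many coefficients of $Q$ and in its singular points. So $\hat Q$ can be chosen measurably, as a function of $T$, from a fixed countable subset of $\mathcal M$. It is a positive measure, so its Fourier sequence is non-negative definite.

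\subsection{Recovery of Local Features}
Let $Q,Q'\in\mathcal M$, $\nu=Q-Q'$ and $g=f_Q-f_{Q'}$. The breakpoints of $Q$ and $Q'$ together cut the circle into at most $4\pi/\eta$ \emph{pieces}. A piece shorter than $\eta$ has a breakpoint of $Q$ at one end and a breakpoint of $Q'$ at the other.

\begin{lemma}\label{lem:stab}
Let $\lambda\ge8/\eta$ and let $I$ be a piece.

\textnormal{(a)} If $|I|\ge1/\lambda$, then $|g(x)|\le C(|\nu|_{\lambda,x}+\lambda^{-s})$ for almost every $x\in I$.

\textnormal{(b)} If $|I|<1/\lambda$ and $\tau$ is its left end, then $\int_Ig^2\le C\lambda^{-1}(|\nu|_{\lambda,\tau}+\lambda^{-s})$.
\end{lemma}
\begin{proof}
Fix a strictly positive Schwartz function $\varphi\in PW$ with integral $1$. One is obtained by convolving a non-negative one with a Gaussian.

(a) Let $x\in I$ be non-singular. Each of $Q,Q'$ has at most one singular point within $\eta/3$ of $x$, and we call these points \emph{near}. Replace each density by its Taylor polynomial of degree $d$ at $x$, and beyond a near breakpoint by its one-sided Taylor polynomial there. Keep only the near atoms. This turns $\nu$ into a measure $\nu_0$ on $\mathbb{R}$, whose density differs from $g$ by at most $C|z-x|^s$ at each point $z$.

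Let $\kappa$ be as in (\ref{eq:test}). Since $A=s+2$, replacing $\nu$ by $\nu_0$ changes $\int\lambda\kappa(\lambda(z-x))\,d\nu(z)$ by $O(\lambda^{-s})$. So it suffices to find such a $\kappa$, with a uniform constant, for which the integral against $\nu_0$ is $g(x)$.

Work in the variable $y=\lambda(z-x)$. Let $q(y)=y^d/d!$ and $\Psi_0(y)=q(y)\int_{-\infty}^y\varphi$. Give each near point $\tau$ a \emph{target} $q_\tau$, equal to $0$ if $\tau<0$ and to $q$ if $\tau>0$. If there are two near points at distance less than $1$ and one is an outlier, let that one copy the target of the other instead. Two near points at distance less than $1$ now always have the same target, because $|I|\ge1/\lambda$. Each derivative of $\Psi_0-q_\tau$ is $O((1+|\tau|)^{-A})$ on $[\tau-1,\tau+1]$.

We correct $\Psi_0$ to a function $\Psi$ such that $\Psi-q_\tau$ and its first $d+1$ derivatives vanish at each near point. If there are two points with $|\tau-\tau'|<1$, subtract $\varphi(y-\tau)$ times the Hermite interpolant of $(\Psi_0-q_\tau)/\varphi(\cdot-\tau)$ at these points. Otherwise subtract, for each near point $\tau$, a term
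\[
\varphi(y-\tau)\Big(\frac{y-\tau'}{\tau-\tau'}\Big)^{d+2}p_\tau(y),
\]
where $\tau'$ is the other point and $p_\tau$ is the required Taylor polynomial of degree $d+1$. The middle factor is omitted if there is no other point.

Divided differences are bounded by derivatives. So every correction is $\varphi(y-\tau)$ times a polynomial in $y-\tau$ of degree at most $2d+3$, with coefficients $O((1+|\tau|)^{-A})$. It follows that $\kappa=\Psi^{(d+1)}$ lies in $PW$ and that $|\kappa(y)|\le C(1+|y|)^{-A}$.

This $\kappa$ vanishes at the atoms of $\nu_0$. For a polynomial $p$ of degree at most $d$, a primitive of $p\kappa$ is $\sum_{j=0}^d(-1)^jp^{(j)}\Psi^{(d-j)}$. It equals $0$ at $-\infty$ and at the near breakpoints to the left of $0$. At $+\infty$ and at the near breakpoints to the right of $0$, it equals $\sum_jp^{(j)}(y)(-y)^j/j!=p(0)$. So only the polynomial piece of $\nu_0$ that contains $0$ contributes to the integral, and it contributes $g(x)$.

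(b) Put $\beta=|\nu|_{\lambda,\tau}+\lambda^{-s}$. Apart from the ends of $I$, there is no singular point within $7\eta/8$ of $\tau$. By (a) and (\ref{eq:shift}), $|g(x)|\le C\beta(1+\lambda|x-\tau|)^A$ for almost all $x\notin I$ with $|x-\tau|\le\eta/2$.

Let $p$ be the Taylor polynomial of degree $d$ of $g|_I$ at $\tau$. Its coefficients are bounded, so (\ref{eq:test}) applies to $\kappa(y)=\varphi(y)p(\tau+y/\lambda)$ with $t=\tau$. The part of the integral outside $I$ is $O(\beta)$, by the preceding bound and the rapid decay of $\varphi$. Hence
\[
\Big|\int_I\lambda\varphi(\lambda(x-\tau))\,g(x)p(x)\,dx\Big|\le C\beta .
\]
On $I$ we have $gp\ge g^2-C\lambda^{-s}$ and $\varphi(\lambda(x-\tau))\ge c$. This proves (b). \done
\end{proof}

\subsection{The Optimal Rate of the MISE}
\begin{theorem}\label{thm:minimax}
For all $m,n\ge1$, with constants depending only on $s$, $L$ and $\eta$,
\begin{equation}\label{eq:rate}
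\mathcal R(n,m)\asymp n^{-2s/(2s+1)}+(nm)^{-1/2}+m^{-\min(2s,\,s+1)} .
\end{equation}
The rate is attained by $f_{\hat Q}$, computed from the first $\min(m,n)$ coefficients. In particular, the full-sample rate $n^{-2s/(2s+1)}$ is attainable if and only if $m$ is at least of order $n^{\max(1,\,2s-1)/(2s+1)}$.
\end{theorem}
\begin{proof}
\textit{Upper bound.} We may assume that $m\le n$. We may also assume that $\mu\ge8/\eta$, since otherwise the right side of (\ref{eq:rate}) is bounded below while the loss is bounded above.

Let $Q,Q'\in\mathcal M$. On the pieces with $|I|\ge1/\mu$, use Lemma \ref{lem:stab}(a) with $\lambda=\mu$. On a piece with $2/m\le|I|<1/\mu$, use (a) with the scale $\lambda\in\mathcal S$ for which $1\le\lambda|I|<2$. On a shorter piece use (b) with $\lambda=m/2$. In the last two cases $I$ has ends $\tau\in\Sigma(Q)$ and $\tau'\in\Sigma(Q')$, and (\ref{eq:shift}) gives
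\[
|\nu|_{\lambda,x}\le C|Q-P_n|_{\lambda,\tau}+C|Q'-P_n|_{\lambda,\tau'}\qquad(x\in\bar I).
\]
Summing over the pieces, and using the second part of (\ref{eq:shift}) on the long ones, we get
\begin{equation}\label{eq:det}
\|f_Q-f_{Q'}\|^2\le C\big\{\Gamma(Q)+\Gamma(Q')+\mu^{-2s}+m^{-s-1}\big\}.
\end{equation}

Let $\tilde P\in\mathcal M$ be $P$ with the mass of each atom replaced by its empirical frequency. Then $P_n-\tilde P$ is the centred empirical measure of the observations from the continuous part. As $f_P\le L$, we have $\E|V_\lambda(P_n-\tilde P)(x)|^2\le C\lambda/n$ for every $x$. Hence $\E|P_n-\tilde P|^2_{\lambda,\tau}\le C\lambda/n$. The set $\Sigma(\tilde P)$ is not random, so
\[
\E\Gamma(\tilde P)\le C\big\{\mu/n+(\log n)/n+(nm)^{-1/2}\big\}.
\]
Apply (\ref{eq:det}) to $\hat Q$ and $\tilde P$. The upper bound follows from $\Gamma(\hat Q)\le\Gamma(\tilde P)+1/n$ and $\mu\asymp\min(m,n^{1/(2s+1)})$.

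\textit{Lower bound.} The classical minimax MISE over $s$-H\"older densities is at least $cn^{-2s/(2s+1)}$, even from the full sample (see \cite{IK,Ts}). This settles the case $m>cn$, so we may use (\ref{eq:R1}). By Le Cam's two-point bound \cite[Chapter 2]{Ts}, $\mathcal R(n,m)\ge c\|f_0-f_1\|^2$ whenever $f_0,f_1\in\mathcal P$ and $H^2:=H^2(\cL_{f_0},\cL_{f_1})\le1/2$. Below, $\epsilon$ is a sufficiently small constant.

Let $f_0$ equal $3/(4\pi)$ on $(-\pi,0)$ and $1/(4\pi)$ on $(0,\pi)$. Adding $\chi=(2\pi)^{-1}1_{[0,\delta]}$ moves its jump from $0$ to $\delta$. First take $f_1=f_0+\chi-\delta/(4\pi^2)$ with $\delta=\epsilon(nm)^{-1/2}$. Then $|\Delta_k|\le\delta$, and (\ref{eq:R1}) gives $H^2\le C(nm\delta^2+m^2\delta^2+\delta)\le1/2$. Since $\|f_1-f_0\|^2\ge c\delta$, we obtain the term $(nm)^{-1/2}$.

Next take $f_1=f_0+\chi-V_m\chi$ with $\delta=\epsilon m^{-s-1}$. The $j$-th derivative of $V_m\chi$ is $O(\delta m^{j+1})$, so its $s$-H\"older norm is $O(\epsilon)$ and $f_1\in\mathcal P$. Now $\Delta_k=0$ for $|k|\le m$, and $|\Delta_k|\le C\delta$ for all $k$. Thus $H^2\le C(m^2\delta^2+\delta)\le1/2$, while again $\|f_1-f_0\|^2\ge c\delta$. This gives the term $m^{-s-1}$.

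The term $m^{-2s}$ matters only when $m\le n^{1/(2s+1)}$. Then $n(m/n)^R\le1$ for $R=\lceil1+1/(2s)\rceil$. Compare the uniform density with $(2\pi)^{-1}+\epsilon m^{-s}\cos((Rm+1)x)$. Here $\cD_R=0$, so Corollary \ref{cor:main} gives $H^2\le C\epsilon^2\le1/2$. This proves (\ref{eq:rate}).

The last claim follows from (\ref{eq:rate}), because $m^{-s-1}\le(nm)^{-1/2}$ when $m\ge n^{1/(2s+1)}$. \done
\end{proof}

\section{Examples}
\subsection{Density with Several Discontinuities}
Double the angles in the step density of \cite[Section 5.3]{BS}, so that it fills the circle. It then takes the values $\frac1{2\pi}$, $\frac1{4\pi}$ and $\frac1\pi$ on $[-\pi,-\frac\pi2)$, $[-\frac\pi2,\frac\pi2)$ and $[\frac\pi2,\pi)$. By Theorem \ref{thm:lan}, the jumps at $-\frac\pi2$, $\frac\pi2$ and $\pi$ have information $1$, $6$ and $2$ times $nm\log2/(4\pi^2)$. Asymptotically, the first jump needs six times as many coefficients as the second for the same accuracy.

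\subsection{Twice Differentiable Pieces}
Take $s=2$, the smoothness for which the Fourier spline is designed. Without local features, $n^{1/5}$ coefficients give the MISE $n^{-4/5}$. With local features, the best possible use of the same coefficients gives $n^{-3/5}$. Further coefficients reduce the MISE as $(nm)^{-1/2}$, until the rate $n^{-4/5}$ is restored at $m\asymp n^{3/5}$.

\section{Discussions}
\subsection{Regarding Ends of the Support}
Theorem \ref{thm:upper} needs a positive lower bound on the distributions. Theorem \ref{thm:minimax} allows gaps in the support, but its lower bound comes from interior jumps. The information $\cJ$ tends to infinity as $f_-\to0$, which suggests that an end of the support can be located at a faster rate. We have not determined that rate.

\subsection{Regarding the Overall Estimate}
The estimate $\hat Q$ is non-negative definite, as \cite[Section 7.1]{BS} asks, but it minimises a different criterion from the penalised one considered there. It uses $s$, $L$ and $\eta$, and we make no claim about the cost of computing it. Our lower bounds concern the first $m$ frequencies. Whether another set of $m$ frequencies can do better is left open.

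\section{Conclusion}
The first $m$ empirical Fourier coefficients separate densities in the same way as the kernel $n^2\exp(K/n)$, up to constants and an explicit remainder. At the unrecorded frequencies they are worth at most a constant multiple of $m$ observations. Consequently discontinuities and outliers become regular problems at rate $(nm)^{-1/2}$, with explicit efficiency bounds. The programme of Basu and Sengupta can be carried out entirely in the frequency domain at the full-sample rate, and the number of leading coefficients it needs is of order $n^{\max(1,\,2s-1)/(2s+1)}$.

\end{document}
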